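# The Optimal Coding Gain of Coded Distributed Computing with Heterogeneous Storage and Function Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded distributed computing (CDC) lowers the Shuffle traffic of MapReduce by mapping files at several nodes. For heterogeneous networks, the optimal communication load is known only in special cases. We study non-cascaded CDC with independent intermediate values and arbitrarily many files and functions. Node $k$ maps a fraction $\mu_k<1$ of the files and computes a fraction $w_k$ of the reduce functions. Let $r=\sum_k\mu_k$. First, we prove that no file assignment and no Shuffle code, linear or not, improves on the uncoded load by more than a factor of $r$. Second, when $r$ is an integer, we attain this gain for every storage profile by taking $w_k\propto\mu_k/(1-\mu_k)$. The optimal load for this assignment is exactly $1/\sum_k\frac{\mu_k}{1-\mu_k}$, and no other assignment lowers it by more than a factor of $1+\frac{1}{2\sqrt r}$. We also attain the gain $r$ on an explicit region of other assignments. Third, we determine the optimal load within a factor of $2$ for all storage profiles and all function assignments. Finally, when the only constraint is that each file is mapped at most $r$ times, we find the exact optimal load for every assignment in which all nodes have functions.

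## I. Introduction

In the CDC framework of Li *et al.* [1], $K$ nodes execute a MapReduce job [2], and files are mapped $r$ times on average. For identical nodes and integer $r$, coded multicasting divides the Shuffle traffic by $r$, and no scheme does better. Both parts of this statement rely on symmetry.

Woolsey, Chen and Ji [3], [4] showed that the picture changes when nodes with more storage are given more reduce functions. Their design has coding gain $r-1$ on networks built from groups that each store the library exactly once. It sometimes has a smaller load than the homogeneous optimum, so the converse of [1] does not carry over. In [3], the Shuffle phase is shown to be optimal within a factor of $4$ once the file and function assignments are fixed. That paper asks for further schemes, and for a lower bound that depends only on the storage capacities.

Partial answers are known. Kiamari *et al.* [5] solved the case of three nodes with equal function assignments. Xu and Tao [6] gave a scheme for arbitrary storage and compared it with a homogeneous network. Xu, Shao and Tao [7] gave upper and lower bounds as linear programs, which meet for nearly homogeneous and certain grouped systems. Wang and Wu [8] treated pre-set assignments. Li, Cheng and Wu [9] obtained factors of $2$ and $4$ for clustered networks among one-shot schemes. In device-to-device caching, Ibrahim *et al.* [10] showed that unequal caches cost nothing under uncoded placement, provided that demands have equal size and the smallest cache is large enough. To our knowledge, the largest possible coding gain was not known for general storage and function assignments.

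*Contributions:* We prove that the coding gain never exceeds $r$, for any file and function assignment (Theorem 3). For integer $r$, we achieve the gain $r$ on every storage profile, using the natural extension of the function assignment of [3]. We also give a sufficient and a necessary condition on other assignments for this gain, and the two differ in a single term (Theorems 1 and 4). For arbitrary storage and function assignments, we determine the optimal load within a factor of $2$. For integer $r$, we determine the load of the best function assignment within a factor of $1+\frac1{2\sqrt r}$ (Theorem 5), which answers the question of [3] up to that factor. Lastly, we find the exact computation-communication trade-off for any positive function assignment under a per-file replication limit (Theorem 6).

The main new tool is an entropy inequality that removes multicast groups one at a time, whereas the converses of [1], [3] remove nodes. Several other ingredients come from earlier work. Our file assignment extends Sampford's unequal probability sampling design [11]. Batch sizes of product form were used for caching with a server in [12], [13]. Packets whose lengths depend on the sender appear in [5], [8], [10].

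*Notation Convention:* Let $[K]=\{1,\dots,K\}$, $\bar S=[K]\setminus S$ and $[z]^+=\max\{z,0\}$. For a vector $x$, write $x(S)=\sum_{k\in S}x_k$ and $x^S=\prod_{k\in S}x_k$. The elementary symmetric polynomials of $w$ on a set $U$ are $e_a(U)=\sum_{A\subseteq U,\,|A|=a}w^A$, and $e_a=e_a([K])$.

## II. Network Model and Problem Formulation

We use the model of [1], [3]. There are $K$ nodes, $N$ files and $Q$ output functions. Each pair of a function and a file has a $T$-bit intermediate value (IV). The $QN$ IVs are independent and uniform.

Node $k$ maps a set $\mathcal M_k$ of files and obtains all $Q$ IVs of each. Every file is mapped at least once. Node $k$ is also assigned a set $\mathcal W_k$ of functions, and these sets partition $[Q]$. In the Shuffle phase, node $k$ broadcasts a fixed-length message $X_k$, which may be any function of its local IVs. From $X=(X_1,\dots,X_K)$ and its local IVs, it must recover all IVs of the functions in $\mathcal W_k$.

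Throughout, sizes and entropies are normalized by $QNT$. The communication load $L$ is the total size of the messages. We write $P(S)$ for the fraction of files mapped by exactly the nodes of $S$.

A *storage profile* is a rational vector $\mu\in(0,1)^K$ with $r=\sum_k\mu_k\ge1$, and it imposes $|\mathcal M_k|\le\mu_kN$. The *function assignment* is the vector $w$ with $w_k=|\mathcal W_k|/Q$. Define
$$D_k=w_k(1-\mu_k),\qquad L_{\rm u}=\sum_kD_k,\qquad o_k=\frac{\mu_k}{1-\mu_k},\qquad \Omega=\sum_ko_k .$$
Thus $r$ is the computation load, $L_{\rm u}$ is the uncoded load, and $L_{\rm u}/L$ is the *coding gain*. We call $w_k=o_k/\Omega$ the *odds assignment*.

Let $L^*(\mu,w)$ be the infimum of $L$ over all $N,Q,T$, all file assignments and all Shuffle phases. Let $L^*(\mu)=\inf_wL^*(\mu,w)$. All design parameters below are rational, so suitable $N,Q,T$ make every size an integer.

## III. An Example

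Let $K=4$ and $\mu=(\frac23,\frac23,\frac13,\frac13)$, so that $r=2$ and $\Omega=5$. The design of [3] does not cover this network. We take $Q=10$ and give the nodes $4,4,1,1$ functions, which is the odds assignment.

We take $N=21$ files. Nodes $\{1,2\}$ share $8$ files and nodes $\{3,4\}$ share $1$ file. Each of the other four pairs shares $3$ files. The nodes therefore map $14,14,7,7$ files, as allowed.

Every set of three nodes is a multicast group. Each member requests IVs from the files shared by the other two.

| Multicast group | IVs requested by each member | Coded IVs sent by each member |
|---|---|---|
| $\{1,2,3\}$ and $\{1,2,4\}$ | $12,\ 12,\ 8$ | $4,\ 4,\ 8$ |
| $\{1,3,4\}$ and $\{2,3,4\}$ | $4,\ 3,\ 3$ | $1,\ 2,\ 2$ |

The requests within a group are unequal, but each equals the total sent by the other two members. Hence every transmission can be the XOR of two requested IVs, without padding. The load is
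$$L=\frac{2\cdot16+2\cdot5}{21\cdot10}=\frac15=\frac{L_{\rm u}}{2}=\frac1\Omega .$$
Theorem 4 shows that this is optimal for the given storage and function assignment. The homogeneous network with $K=4$ and $r=2$ needs $L=\frac14$.

## IV. General Achievable Scheme

The scheme has as parameters an integer $n\geq1$, nonnegative vectors $x$ and $\gamma$, and a scale $c>0$. Split the files into batches $\mathcal B_S$, one for each $S\subseteq[K]$ with $|S|=n$. Batch $\mathcal B_S$ contains a fraction
$$P_0(S)=\frac{x^S\,\gamma(S)}{Z}\tag{1}$$
of the files, where $Z>0$ is the normalizing constant. Let $d_k=\sum_{S\ni k}P_0(S)$. The parameters must be chosen so that $d_k\le\mu_k$ for all $k$.

- **Map Phase:** Node $k$ maps every batch $\mathcal B_S$ with $k\in S$. If $d_k<\mu_k$, it also maps a fraction $\frac{\mu_k-d_k}{1-d_k}$ of each other batch. For $k\notin S$, its request from $\mathcal B_S$ then has size $\frac{D_k}{1-d_k}P_0(S)$ and is known to all nodes of $S$.

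- **Shuffle Phase:** For each set $G$ of $n+1$ nodes, each $j\in G$ multicasts a packet of size $c\,x^G\gamma_j/Z$. The packet is the XOR of $n$ segments of that size, one for each $k\in G\setminus\{j\}$. The segment for $k$ holds bits that $k$ requests from $\mathcal B_{G\setminus\{k\}}$ and that are not placed in any other segment. It is padded with zeros if these bits run out. Requested bits that remain at the end are sent uncoded.

- **Reduce Phase:** Node $k$ knows every segment of such a packet except its own, so it decodes its own segment. It then evaluates its functions.

For $k\notin S$, the segments available to node $k$ for batch $\mathcal B_S$ have total size
$$\sum_{j\in S}\frac{c\,x^{S\cup\{k\}}\gamma_j}{Z}=c\,x_kP_0(S).$$
Summing over $S\not\ni k$ gives $c\,x_k(1-d_k)$. Each packet carries $n$ segments, so the load is
$$L=\frac cn\sum_kx_k(1-d_k)+\sum_k\big[D_k-c\,x_k(1-d_k)\big]^+.\tag{2}$$

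## V. Achievable Computation and Communication Load

We first need parameters that produce prescribed values $d_k$. The following lemma is due to Sampford [11], and we include its short proof.

**Lemma 1.** *Let $u\in[0,1)^K$ have integer sum $n\ge1$. If $x_k=u_k/(1-u_k)$ and $\gamma_k=1-u_k$, then $d_k=u_k$ for all $k$.*

*Proof:* More than $n$ entries of $u$ are positive, so $Z>0$. For $|S|=n$, we have $\gamma(S)=n-u(S)=\sum_{j\notin S}x_j\gamma_j$. Substituting $S'=(S\cup\{j\})\setminus\{k\}$ gives
$$Zd_k=\sum_{S\ni k}\sum_{j\notin S}x^{S\cup\{j\}}\gamma_j=x_k\sum_{S'\not\ni k}x^{S'}\gamma(S')=x_kZ(1-d_k).$$
Hence $d_k=x_k/(1+x_k)=u_k$. ∎

**Theorem 1.** *Let $r$ be an integer. The load $L_{\rm u}/r$ is achievable in each of the following cases.*

*(a) $w$ is the odds assignment. In this case $L_{\rm u}/r=1/\Omega$.*

*(b) All $w_k$ are positive and, with $w_{\max}=\max_kw_k$,*
$$(r-1)w_k\le o_k\big(1-w_k-(r-1)w_{\max}\big)\quad\text{for all }k.\tag{3}$$

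*Proof:* Take $n=r$, $x=w$ and $c=1$. If some $\gamma$ gives $d=\mu$, then (2) equals $L_{\rm u}/r$.

In case (a), such a $\gamma$ is given by Lemma 1, because (1) does not change when $x$ is scaled. Also $D_k=\mu_k/\Omega$, so $L_{\rm u}=r/\Omega$.

In case (b), take $\gamma_k=\mu_k/w_k$ if $r=1$. Now let $2\le r\le K-1$. Let $P_j$ be the distribution (1) when $\gamma$ is the $j$-th unit vector, and let $\pi_{jk}=\sum_{S\ni k}P_j(S)$. For $k\ne j$ and $U=[K]\setminus\{j,k\}$,
$$\frac{\pi_{jk}}{1-\pi_{jk}}=\frac{w_k\,e_{r-2}(U)}{e_{r-1}(U)}.$$
Moreover,
$$(r-1)\,e_{r-1}(U)=\sum_{A\subseteq U,\,|A|=r-2}w^A\,w(U\setminus A)\ \ge\ \big(1-w_k-(r-1)w_{\max}\big)\,e_{r-2}(U).$$
Together with (3), this gives $\pi_{jk}\le\mu_k$ for $k\neq j$.

The matrix $(\mu_k-\pi_{jk})_{j,k}$ thus has nonnegative off-diagonal entries, and its rows sum to $r-r=0$. It is the generator of a finite Markov chain, so it has a rational stationary distribution $\alpha$. Stationarity means that $\sum_j\alpha_j\pi_{jk}=\mu_k$ for all $k$. The mixture $\sum_j\alpha_jP_j$ is again of the form (1), and it has $d=\mu$. ∎

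The next result applies to every $\mu$ and $w$.

**Theorem 2.** *Let $\ell>0$, and let $0\le u_k\le\mu_k$ with $\sum_ku_k=\lfloor r\rfloor$, all rational. Then*
$$L^*(\mu,w)\le\ell+\sum_k[D_k-\ell u_k]^+.\tag{4}$$

*Proof:* Use $n=\lfloor r\rfloor$, $c=\ell$ and the parameters of Lemma 1. Then $x_k(1-d_k)=u_k$, and (2) becomes (4). ∎

## VI. Comparison to State-of-the-Art CDC Schemes

For integer $r$, the homogeneous scheme of [1] has load $L_1=\frac1r(1-\frac rK)$. Since $\mu\mapsto\mu/(1-\mu)$ is strictly convex, $\Omega\ge rK/(K-r)$, with equality only for equal storage. Therefore
$$1/\Omega<L_1$$
for *every* unequal storage profile with integer $r$.

The design of [3] requires $\mu_k=1/m_k$ for integers $m_k\ge2$, with the nodes forming groups of $m_k$ equal nodes. Its function assignment is the odds assignment, and its load is $L_{\rm c}=\frac{r}{r-1}\cdot\frac1\Omega$. Because of the factor $\frac r{r-1}$, it beats $L_1$ only on some networks. Theorem 1 removes both this factor and the structural requirement.

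For instance, [3] considers $8$ nodes with $\mu_k=\frac12$ and $16$ nodes with $\mu_k=\frac18$. The loads are as follows.

| Homogeneous scheme [1] | Design of [3] | Theorem 1 | Lower bound for any $w$ (Theorem 5) |
|---|---|---|---|
| $1/8=0.125$ | $7/60\approx0.117$ | $7/72\approx0.097$ | $7/78\approx0.090$ |

The price is the number of files. Our scheme uses up to $\binom Kr$ batches of unequal sizes, and [3] uses far fewer.

**Remark 1.** For $w_k=1/K$, condition (3) reads $\mu_k\ge\frac{r-1}{K-1}$, which is the threshold found in [10]. For the assignment $w_k=\mu_k/r$ proposed in [6], condition (3) holds whenever $r\ge2$ and all $\mu_k\le\frac1{r-1}$.

## VII. Optimality

The standard converse for a given file and function assignment [1], [14] is
$$L\ge\sum_SP(S)\,\frac{w(\bar S)}{|S|}.$$
When $w$ is uniform, Jensen's inequality turns this into $L\ge L_{\rm u}/r$. For unequal $w$, that step fails. For example, let node 1 have all the functions. Let it alone map half of the files, and let nodes $2,3,4$ all map the other half. The sum is then $\frac16$, while $L_{\rm u}/r=\frac14$. Nevertheless, the inequality $L\ge L_{\rm u}/r$ always holds.

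**Theorem 3.** *Consider any scheme in which node $k$ maps at most a fraction $\mu_k\in[0,1]$ of the files, and let $r=\sum_k\mu_k$. Then*
$$rL\ge L_{\rm u},\tag{5}$$
$$\big(1+\mu(U)\big)L\ge D(U)\quad\text{for all }U\subseteq[K].\tag{6}$$

Theorem 3 is proved in Appendix A. It matches Theorem 1 exactly.

**Theorem 4.** *Let $\mu$ be any storage profile with integer $r$. If $w$ is the odds assignment, or if $w$ is positive and satisfies (3), then*
$$L^*(\mu,w)=\frac1r\sum_kw_k(1-\mu_k).\tag{7}$$
*For the odds assignment, this value is $1/\Omega$. Conversely, if (7) holds for some $w$, then*
$$(r-1)w_k\le o_k(1-w_k)\quad\text{for all }k.\tag{8}$$

The first part follows from Theorems 1 and 3. Condition (8) is proved in Appendix B. Conditions (3) and (8) differ only in the term $(r-1)w_{\max}$. Thus, when $rw_{\max}$ is small, they locate the limit of the full gain at $w_k\approx o_k/(r-1)$.

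We next consider all remaining cases. Define
$$\underline L=\max\left\{\frac{L_{\rm u}}r,\ \max_{U\subseteq[K]}\frac{D(U)}{1+\mu(U)}\right\}.$$

**Theorem 5.** *Let $\mu$ be any storage profile.*

*(a) For every function assignment $w$,*
$$\underline L\le L^*(\mu,w)\le2\underline L .$$

*(b) Let $\Theta=\max_kD_k/\mu_k$, and let $t$ be the total storage of the nodes attaining this maximum. Then*
$$\frac t{t+1}\,\Theta\le L^*(\mu,w)\le\frac r{\lfloor r\rfloor}\,\Theta .$$

*(c) When the function assignment is also optimized,*
$$\frac{\lfloor r\rfloor}r\,\Omega\le\frac1{L^*(\mu)}\le\Omega+\min\Big\{\sqrt{\Omega-r},\ \max_ko_k-\min_ko_k\Big\}.$$
*In particular, for integer $r$, the load $1/\Omega$ of the odds assignment is at most $\big(1+\frac1{2\sqrt r}\big)L^*(\mu)$.*

Theorem 5 is proved in Appendix C. By part (b), if a network consists of finitely many fixed classes of identical nodes and every class grows, then $L^*(\mu,w)/\Theta\to1$.

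**Remark 2.** In the networks of [3], we have $o_k\le1$ and $\Omega>r$. Part (c) then gives $L_{\rm c}\le\frac{r+1}{r-1}L^*(\mu)$ for $r\geq2$. So the design of [3] is asymptotically optimal as $r$ grows, among all file assignments, function assignments and codes.

Finally, we fix the function assignment and let the designer choose the storage.

**Theorem 6.** *Let $w_1\ge\dots\ge w_K>0$ and $r\in[K]$. Suppose that there are no storage limits, but each file is mapped by at most $r$ nodes. Then the minimum communication load is*
$$\frac{e_r(\{2,\dots,K\})}{e_{r-1}(\{2,\dots,K\})}.\tag{9}$$
*It is achieved by a scheme in which node $1$ maps every file and is the only sender.*

Theorem 6 is proved in Appendix D. For uniform $w$, (9) equals $L_1$. We claim (9) only under a limit on each file, and not under a limit on the average replication. A ratio of the same form was obtained in [13] for shared caches with a dedicated server, under uncoded placement with equal replication. The new content of Theorem 6 is the converse when all nodes may transmit.

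## VIII. Conclusion

In non-cascaded CDC, the computation load $r$ bounds the coding gain however the files and functions are assigned. For integer $r$, every storage profile attains this gain under the odds assignment. For all other storage profiles and function assignments, the optimal load is determined within a factor of $2$.

We have not found the exact load in general when $r$ is fractional, or when $w$ lies outside the cases of Theorem 4. The exact value of $L^*(\mu)$ for unequal storage also remains open, as does the number of files needed for the full gain.

## Appendix A: Proof of Theorem 3

Inequalities (5) and (6) only become weaker when $\mu$ increases. We may therefore take $\mu_k=|\mathcal M_k|/N$. Then
$$r=\sum_SP(S)|S|,\qquad L_{\rm u}=\sum_SP(S)\,w(\bar S).$$

A *group* is a set $G\subseteq[K]$ with $|G|\ge2$. For $k\in G$, let $V_{k,G}$ be the IVs of the functions in $\mathcal W_k$ from the files mapped by exactly $G\setminus\{k\}$. Its size is $a_{k,G}=w_kP(G\setminus\{k\})$. Let $V_*$ consist of all IVs that lie in no $V_{k,G}$. These are the IVs that are computed locally by the node that needs them.

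### A. An inequality for ordered groups

**Lemma 2.** *Let $G_1,\dots,G_m$ be any ordering of the groups. For $k\in\{0,1,\dots,K\}$, let $y_k(1)\ge\dots\ge y_k(m)\ge0$. Suppose that $\lambda\geq0$ and that, for all $i$,*
$$y_0(i)\le\min_{k\in[K]}y_k(i),\qquad\sum_{k\in G_i}y_k(i)-y_0(i)\le\lambda .$$
*Then*
$$\sum_{i=1}^m\sum_{k\in G_i}y_k(i)\,a_{k,G_i}\le\lambda L .$$

*Proof:* Let $V_i=(V_{k,G_i})_{k\in G_i}$ and $C_i=(V_{i+1},\dots,V_m,V_*)$. Define
$$F_i=H(X\mid C_i),\qquad F_{k,i}=H(X_k\mid C_i),\qquad g_i=F_i-F_{i-1}=I(X;V_i\mid C_i).$$
Both $F_i$ and $F_{k,i}$ are nondecreasing in $i$ and vanish at $i=0$. Also $F_m\le L$ and $\sum_kF_{k,i}\ge F_i$.

Fix $k$ and $i$, and let $J=\{j\le i:k\in G_j\}$. Split $V_J=(V_j)_{j\in J}$ into $R=(V_{k,G_j})_{j\in J}$ and the rest, which we call $E$. The pair $(E,C_i)$ contains all local IVs of node $k$. It therefore determines $X_k$, and together with $X$ it determines $R$. Since $R$ is independent of $(E,C_i)$,
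$$I(X;V_J\mid C_i)=I(X;E\mid C_i)+I(X;R\mid E,C_i)\ge F_{k,i}+\sum_{j\in J}a_{k,G_j}.$$

Now expand $I(X;V_J\mid C_i)$ by the chain rule in decreasing order of $j$. The term for $j$ is $I(X;V_j\mid C')$, where $C'$ is a part of $C_j$. Since $V_j$ is independent of $C_j$,
$$I(X;V_j\mid C')=I(X,C';V_j)\le I(X,C_j;V_j)=g_j .$$
Hence
$$F_{k,i}+\sum_{j\le i:\,k\in G_j}a_{k,G_j}\le\sum_{j\le i:\,k\in G_j}g_j.\tag{10}$$

Set $y_k(m+1)=0$. Multiply (10) by $y_k(i)-y_k(i+1)\ge0$ and sum over $i$ and $k\in[K]$. Summation by parts gives
$$\sum_{k,i}y_k(i)(F_{k,i}-F_{k,i-1})+\sum_i\sum_{k\in G_i}y_k(i)a_{k,G_i}\le\sum_ig_i\sum_{k\in G_i}y_k(i).\tag{11}$$
The first sum in (11) is at least
$$\sum_{k,i}y_0(i)(F_{k,i}-F_{k,i-1})=\sum_i\big(y_0(i)-y_0(i+1)\big)\sum_kF_{k,i}\ \ge\ \sum_iy_0(i)\,g_i .$$
Subtracting this from (11) yields
$$\sum_i\sum_{k\in G_i}y_k(i)a_{k,G_i}\le\lambda\sum_ig_i\le\lambda L .\qquad∎$$

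### B. A choice of weights

**Lemma 3.** *For every integer $n\ge1$ and every $A\subseteq[K]$ with $|A|\le n$,*
$$nL\ge L_{\rm u}+\sum_SP(S)\,(n-|S|)\,\frac{w(\overline{S\cup A})}{|S\setminus A|+\epsilon_S},\tag{12}$$
*where $\epsilon_S=1$ if $|S|\le n$, and $\epsilon_S=0$ otherwise.*

*Proof:* For a group $G$, let $b=|G\setminus A|$ and define
$$\psi(G)=\begin{cases}0,&b=0,\\ (n+1-|G|)/b,&b\ge1,\ |G|\le n+1,\\ (n+1-|G|)/(b-1),&|G|\ge n+2.\end{cases}$$
In the last case, $b-1\ge|G|-n-1\ge1$, so $-1\le\psi(G)<0$.

Order the groups by decreasing $\psi$. Take $y_k=1$ for $k\in A$, $y_k=1+\psi$ for $k\in\bar A$, and $y_0=\min\{1,1+\psi\}$. These weights are nonnegative and nonincreasing along the order, and $y_0\le y_k$ for all $k$. Moreover,
$$\sum_{k\in G}y_k-y_0=|G|-1+b\psi-\min\{0,\psi\}.$$
This equals $n$ when $b\ge1$, and it is $|G|-1\le n$ when $b=0$. Lemma 2 with $\lambda=n$ now gives
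$$nL\ge L_{\rm u}+\sum_SP(S)\sum_{k\notin S\cup A}w_k\,\psi(S\cup\{k\}),$$
which is (12). ∎

### C. Proof of (5)

If $L>1$, then (5) is trivial, so assume $L\le1$. Let $K_+$ be the number of positive $w_k$. Put $\ell_a=e_{a+1}/e_a$ for $0\le a\le K_+$, so that $\ell_0=1$ and $\ell_{K_+}=0$. Let $n$ be the least positive integer with $\ell_n\le L$. Then
$$\ell_n\le L\le\ell_{n-1}.\tag{13}$$

Fix $a\in\{n-1,n\}$. Average (12) over the sets $A$ of size $a$, with probabilities $w^A/e_a$. This gives
$$nL\ge L_{\rm u}+\sum_SP(S)(n-|S|)\,\kappa_a(S),\qquad\kappa_a(S)=\frac1{e_a}\sum_{|A|=a}\ \sum_{k\notin S\cup A}\frac{w^Aw_k}{|S\setminus A|+\epsilon_S}.$$

Substitute $B=A\cup\{k\}$. A similar exchange is used to couple conditioned Bernoulli vectors in [15]. We have $S\setminus A=S\setminus B$, and each $B$ arises from $|B\setminus S|$ pairs $(A,k)$. Hence
$$\kappa_a(S)=\frac1{e_a}\sum_{|B|=a+1}w^B\,\frac{|B\setminus S|}{|S\setminus B|+\epsilon_S},\tag{14}$$
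where terms with $B\subseteq S$ are zero. Note that
$$|B\setminus S|=|S\setminus B|+a+1-|S|.$$

If $|S|\le n-1$, then $a+1-|S|\ge1$. Every fraction in (14) is then at least $1$, so $\kappa_a(S)\ge\ell_a$. If $|S|\ge n+1$, then $a+1-|S|\le0$. Every fraction is then at most $1$, so $\kappa_a(S)\le\ell_a$. Thus, for every $S$,
$$(n-|S|)\,\kappa_a(S)\ge(n-|S|)\,\ell_a.\tag{15}$$
Averaging (15) over $S$ gives
$$nL\ge L_{\rm u}+(n-r)\,\ell_a\qquad\text{for }a=n-1\text{ and for }a=n.\tag{16}$$

By (13), $L$ is a convex combination of $\ell_{n-1}$ and $\ell_n$. The same combination of the two inequalities (16) is $nL\ge L_{\rm u}+(n-r)L$. This is (5).

### D. Proof of (6)

We may assume $w(U)>0$. Keep only the nodes of $U$ and their functions, and set the IVs of all other functions to zero. Add one node that maps every file, has no functions, and sends all of $X$.

This is a valid scheme with computation load $1+\mu(U)$. Its communication load is $L/w(U)$, and its uncoded load is $D(U)/w(U)$. Applying (5) to it gives (6). ∎

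## Appendix B: Proof of Condition (8) in Theorem 4

Condition (8) is trivial for $r=1$, so let $r\ge2$. Suppose that (7) holds, and put $L=L_{\rm u}/r>0$. Take schemes whose loads tend to $L$, and pass to a subsequence along which their distributions converge to some $P$.

The inequalities (12) hold for the limit $(L,P)$, and the proof of (5) uses only these. The marginals of $P$ are at most $\mu$. If one of them were smaller, then (5) would give $rL>L_{\rm u}$. So the marginals equal $\mu$, and (5) is an equality.

Since $L>0$, some $a\in\{n-1,n\}$ has $\ell_a>0$ and positive weight in the convex combination of Appendix A. For this $a$, (16) is an equality. Hence (15) is an equality whenever $P(S)>0$.

If $|S|<a$, every fraction in (14) exceeds $1$. If $|S|>a+1$, every fraction is less than $1$. In both cases (15) is strict. Therefore $P$ is supported on sets of size $a$ or $a+1$. Since the mean size $r$ is an integer, $P$ is supported on sets of size $r$.

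Now fix $k$, and let
$$\eta=\sum_{S\ni k}P(S)\,w(\bar S)\le\mu_k(1-w_k).$$
Inequality (12) with $n=1$ and $A=\{k\}$ reads
$$L\ge L_{\rm u}-\eta-\frac{r-1}r\,(L_{\rm u}-\eta-D_k)=\frac{L_{\rm u}-\eta+(r-1)D_k}r .$$
Since $L=L_{\rm u}/r$, we obtain $(r-1)D_k\le\eta\le\mu_k(1-w_k)$. Dividing by $1-\mu_k$ gives (8). ∎

## Appendix C: Proof of Theorem 5

*Part (a).* The lower bound is Theorem 3. For the upper bound, put $\ell=\underline L$ and $n=\lfloor r\rfloor$. By the definition of $\underline L$,
$$\sum_k[D_k-\ell\mu_k]^+=\max_U\big(D(U)-\ell\mu(U)\big)\le\ell .$$
Let $u'_k=\min\{\mu_k,D_k/\ell\}$. There are two cases.

- If $\sum_ku_k'\le n$, choose $u'\le u\le\mu$ with sum $n$. The sum in (4) is then at most $\sum_k[D_k-\ell\mu_k]^+\le\ell$.
- If $\sum_ku'_k>n$, choose $0\le u\le u'$ with sum $n$. The sum in (4) then equals $L_{\rm u}-n\ell\le(r-n)\ell<\ell$.

In both cases, Theorem 2 gives a load of at most $2\ell$.

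*Part (b).* For the lower bound, apply (6) to the set of nodes attaining $\Theta$. For the upper bound, apply Theorem 2 with $u=\lfloor r\rfloor\mu/r$ and $\ell=r\Theta/\lfloor r\rfloor$.

*Part (c).* The odds assignment has $\Theta=1/\Omega$, so the left inequality follows from (b).

For the right inequality, take any $w$ and any scheme with load $L$. Put $\delta_k=D_k/L-\mu_k$. Then
$$\sum_k\delta_k\le0,\qquad\sum_k[\delta_k]^+\le1,\qquad[\delta_k]^+\le1-\mu_k .$$
The first inequality is (5). The second is (6) with $U=\{k:\delta_k>0\}$. The third follows from $L\ge D_k$, which holds because node $k$ must recover IVs of size at least $D_k$ from $X$.

Since $\sum_kw_k=1$,
$$\frac1L=\sum_k\frac{\mu_k+\delta_k}{1-\mu_k}=\Omega+\sum_k\delta_k(1+o_k)\le\Omega+\sum_k[\delta_k]^+\Big(o_k-\min_jo_j\Big).$$
The last sum is at most $\max_ko_k-\min_ko_k$. By the Cauchy–Schwarz inequality, it is also at most
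$$\Big(\sum_k[\delta_k]^+\Big)^{1/2}\Big(\sum_k(1-\mu_k)\,o_k^2\Big)^{1/2}\le\sqrt{\Omega-r},$$
where we used $(1-\mu_k)o_k^2=o_k-\mu_k$.

The final claim follows from $\Omega=r+(\Omega-r)\ge2\sqrt{r(\Omega-r)}$. ∎

## Appendix D: Proof of Theorem 6

*Achievability.* Use the scheme of Section IV with $n=r$, $x=w$, $c=1$ and $\gamma=(1,0,\dots,0)$, and map no additional files. The segments exactly fit the requests. Here $Z=w_1e_{r-1}(\{2,\dots,K\})$, and the packets have total size $w_1e_r(\{2,\dots,K\})/Z$. This is (9).

*Converse.* Mapping more files never hurts, so assume that each file is mapped exactly $r$ times. For $U\subseteq[K]$ with $|U|\ge r$, let $U^-$ be $U$ without its smallest index, and define
$$p(U)=\sum_{S\subseteq U}P(S),\qquad\Lambda(U)=\frac{e_r(U^-)}{e_{r-1}(U^-)}.$$
Let $Y_U$ consist of all IVs that some node outside $U$ either computes or needs. Put $h(U)=H(X\mid Y_U)$.

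Following the node-removal induction of [1], but with unequal weights, we show that
$$h(U)\ge\Lambda(U)\,p(U).\tag{17}$$
The case $U=[K]$ proves the theorem. If $|U|=r$, then $\Lambda(U)=0$ and (17) holds.

Let $|U|>r$, and put $h_k=H(X_k\mid Y_U)$. The messages of nodes outside $U$ are functions of $Y_U$, so $\sum_{k\in U}h_k\ge h(U)$.

For $k\in U$, let $E_k$ be the local IVs of node $k$. Let $R_k$ be the IVs of its functions from files mapped only within $U\setminus\{k\}$. Then $R_k$ is independent of $(E_k,Y_U)$ and is determined by $(X,E_k)$. Also, $(Y_U,E_k,R_k)$ consists of the same IVs as $Y_{U\setminus\{k\}}$. By the induction hypothesis,
$$h(U)-h_k\ge H(X\mid E_k,Y_U)=w_k\,p(U\setminus\{k\})+h(U\setminus\{k\})\ge\frac{p(U\setminus\{k\})}{\rho_k},\tag{18}$$
where $\rho_k=1/\big(w_k+\Lambda(U\setminus\{k\})\big)$.

Let $u<v$ be the two smallest indices in $U$. For $k\in U^-$, we have $(U\setminus\{k\})^-=U^-\setminus\{k\}$, and therefore
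$$\rho_k=\frac{e_{r-1}(U^-\setminus\{k\})}{e_r(U^-)}.$$
It follows that $\sum_{k\in U^-}\rho_k=(|U|-r)/\Lambda(U)$, and that $\rho_v\le\rho_k$ for all $k\in U^-$. In addition, $(U\setminus\{u\})^-=(U\setminus\{v\})^-$ and $w_u\ge w_v$, so $\rho_u\le\rho_v$. Hence $\sum_{k\in U}\rho_kh_k\ge\rho_uh(U)$.

Multiply (18) by $\rho_k$ and sum over $k\in U$. Each set $S\subseteq U$ of size $r$ omits $|U|-r$ nodes of $U$, so
$$\frac{|U|-r}{\Lambda(U)}\,h(U)\ \ge\ \sum_{k\in U}\rho_k\big(h(U)-h_k\big)\ \ge\ \sum_{k\in U}p(U\setminus\{k\})=(|U|-r)\,p(U).$$
This proves (17). ∎
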